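# Exhaustive reduction of Set Partitioning problems: a proof by one invariant

Claude

*Autonomous unpublished manuscript*

Eso's theorem of exhaustive reduction says that six standard preprocessing operations for Set Partitioning, applied until none is possible, give the same reduced matrix in whatever order they are used. The original proof rearranges one reduction sequence into another. We give a shorter proof that does not compare pairs of operations. It shows that a single property, concerning how the columns of a fully reduced instance can be assembled from those of another instance, is unchanged by every step. The proof applies to all instances without zero columns, feasible or not, with arbitrary real costs, and shows that the final costs agree as well. A separate argument covers the two further operations considered by Eso. With these the matrix is still unique, and the costs are unique up to adding a linear combination of its rows.

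(*Set Partitioning, Preprocessing, Order independence*)

---

## 1. Introduction

An instance of the set partitioning problem consists of a zero-one matrix $A$ with $m$ rows and $n$ columns and a real cost vector $c$. The task is to cover every row exactly once by columns of least total cost:

$$\text{(SP)}\qquad \min\{\,c^Tx \;:\; Ax=\mathbf 1_m,\ x\in\{0,1\}^n\,\}.$$

Large instances, such as those of airline crew scheduling, are usually shrunk before they are solved, by operations that delete rows, delete columns or merge columns (Hoffman and Padberg 1993, Borndörfer 1997). One operation can create or destroy the opportunity for another. Nevertheless, Eso (2001) proved for six such operations that the final matrix does not depend on their order.

Eso's proof, the only one we know of, first passes to three simpler operations. It then uses a persistence lemma, an interchange lemma, four claims about the interaction of deletions and merges, and two rearrangement lemmas, inside an induction on the number of columns. Related uniqueness theorems have been proved by examining pairs of competing steps and applying the lemma of Newman (1942). See Apt (2004) for strategy elimination in games, Ehrig et al. (2013) for kernelization, and Amarilli et al. (2025) for hitting set reductions.

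Our contribution is to replace the analysis of pairs by one invariant. Fix a fully reduced instance $Q$. We say that $P$ *carries* $Q$ if each column of $Q$ can be assembled, at no greater cost, from columns of $P$, and no column of $P$ can serve in this way for two columns of $Q$. This property passes through every step in both directions, and checking this takes one short case for each of the three operations. It therefore travels from $Q$ back to the input, and from there to the end of any other sequence. Two fully reduced instances that carry each other are equal.

The passage to three operations, with the removal of rows postponed, is Eso's idea; we prove what we need of it. Showing that a fully reduced object survives every step is the usual method for monotone elimination procedures (see Apt 2006), and our final comparison resembles the proof that a graph has a unique core (Hell and Nešetřil 1992). The new ingredient is the invariant, whose second condition lets this method handle merging.

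Section 2 defines the six operations, and Sections 3.1–3.3 prove the theorem without using any outside result. Section 3.4 treats the two further operations. For one of them we do compare pairs of steps and use Newman's lemma.

## 2. Description of the operations

We regard a column as the set of rows in which it has a one. Different columns may be equal as sets. Two columns *meet* if they share a row, and a column is *isolated* if it meets no other column. The set of columns containing row $i$ is denoted by $N^i$. Rows $i$ and $j$ are *equal* if $N^i=N^j$, and row $i$ is *empty* if $N^i=\emptyset$. To *merge* disjoint columns $v$ and $w$ is to replace them by one column $v\cup w$ of cost $c(v)+c(w)$.

Throughout, columns are nonempty, and no operation below creates a zero column. (Eso's conventions discard zero columns, which is legitimate only when their costs are nonnegative. Such columns could be allowed here, since SUMC deletes them as empty sums and no other deletion or merge needs them.) Empty rows are allowed. In the definitions, $i$ and $j$ are different rows.

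### 2.1 Duplicate columns (DUPC)

If two columns $v$ and $w$ are equal as sets and $c(w)\ge c(v)$, delete $w$.

### 2.2 Sums of columns (SUMC)

If $w$ is the disjoint union of a set $K$ of other columns and $c(w)\ge\sum_{v\in K}c(v)$, delete $w$.

### 2.3 Column meeting all columns of a row (CLEXT)

If $w\notin N^i$ and $w$ meets every column in $N^i$, delete $w$. We call this CLEXT *on row $i$*. On an empty row it can delete any column.

### 2.4 Dominated rows (DOMR)

If $N^i\subseteq N^j$, delete the columns in $N^j\setminus N^i$ and remove row $j$.

### 2.5 Row with a single column (SINGL)

If $N^i=\{v\}$, fix $v$ to one: delete the other columns that meet $v$, then remove $v$ and its rows.

### 2.6 Rows differing in two entries (DTWO)

If $N^i\setminus N^j=\{v\}$ and $N^j\setminus N^i=\{w\}$, delete $v$ and $w$ if they meet, and merge them otherwise. Then remove one of the rows $i,j$.

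## 3. Theorem of exhaustive reduction

A sequence of operations is *exhaustive* if none of the operations under consideration applies to its result.

**Theorem 1** (Eso 2001) *Start from a set partitioning instance without zero columns. Any two exhaustive sequences of DUPC, SUMC, CLEXT, DOMR, SINGL and DTWO produce the same matrix and the same costs, up to a permutation of the rows and columns.*

Section 3.1 passes to operations that leave the set of rows unchanged, Section 3.2 establishes the invariant, and Section 3.3 concludes.

### 3.1 Keeping all the rows

Let MERGE be the case of DTWO in which $v$ and $w$ are disjoint, with no row removed. We call SUMC, CLEXT and MERGE the *column steps*, and call an instance *irreducible* if no column step applies to it. The *elementary steps* are the column steps and two *removals*: removing one of two equal rows, and removing an isolated column with its rows.

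Each of the six operations is a sequence of elementary steps. DUPC is a case of SUMC. The columns deleted by DOMR or SINGL can be deleted by CLEXT on row $i$, after which a removal finishes the operation. DTWO consists of a MERGE, or of CLEXT on row $j$ and then on row $i$, followed by a removal. Conversely, if an elementary step applies, so does one of the six operations: DTWO in the case of MERGE, and DOMR or SINGL in the case of a removal. So it suffices to prove Theorem 1 for exhaustive sequences of elementary steps.

**Lemma 2** *Suppose an exhaustive sequence of elementary steps leads from $P_0$ to $R$. Then column steps alone lead from $P_0$ to an irreducible instance $Q$, from which $R$ is obtained by removing all isolated columns with their rows and keeping one row from each class of equal rows.*

**Proof of Lemma 2** A *padding* of an instance $P$ is obtained by adding copies of its rows, and adding isolated columns on new rows, each new row lying in one added column. A column step of $P$ can be performed in any padding of $P$, and it yields a padding of the result. A padding of $P$ is also a padding of any instance obtained from $P$ by a removal. So, by skipping the removals, we reach a padding of $R$ from $P_0$ by column steps. Among all paddings of $R$ reachable by column steps, let $Q$ have the fewest columns.

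Any two added columns could be merged, so $Q$ has at most one. If it has one, say $z$, then no row is empty; otherwise CLEXT would delete $z$ and turn its rows into copies of the empty row. As $z$ is isolated and no row is empty, $z$ takes no part in a SUMC or a CLEXT. A MERGE involving $z$ would require a row of $R$ with a single column, and then SINGL would apply to $R$. Thus any column step of $Q$ would also apply to $R$, so $Q$ is irreducible. Finally, $R$ has no isolated columns and no equal rows, so it is recovered from $Q$ as stated. ■

### 3.2 An invariant of the column steps

In this section all instances have the same set of rows, and $Q$ is irreducible. A *tiling in $P$* of a column $q$ of $Q$ is a set of pairwise disjoint columns of $P$ whose union is $q$ and whose total cost is at most $c(q)$. Its members are its *tiles*. We say that $P$ *carries* $Q$ if

**(a)** every column of $Q$ has a tiling in $P$, and

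**(b)** tilings in $P$ of two different columns of $Q$ never share a tile.

**Claim 3** *An irreducible instance $Q$ has the following properties.*

1. *The only tiling in $Q$ of a column $q$ is $\{q\}$. In particular, $Q$ carries itself.*
2. *If $|N^i\setminus N^j|\le1$ and $|N^j\setminus N^i|\le1$ in $Q$, then rows $i$ and $j$ are equal in $Q$.*

**Proof of Claim 3** Any other tiling would let SUMC delete $q$. For part 2, suppose by symmetry that $v\in N^i\setminus N^j$. Since CLEXT does not delete $v$, some $w\in N^j$ is disjoint from $v$. Then $w\notin N^i$, so MERGE applies to $v$ and $w$, a contradiction. ■

**Lemma 4** *Let $Q$ be irreducible, and let a column step lead from $P$ to $P'$. Then $P$ carries $Q$ if and only if $P'$ does.*

**Proof of Lemma 4** Assume that one of $P,P'$ carries $Q$. A tiling in $P'$ becomes a tiling in $P$ when the merged column, if it occurs, is split into its two parts. Hence $P$ satisfies (a) in either case. We now convert tilings in $P$ into tilings in $P'$.

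1. *SUMC deletes $w$.* Wherever $w$ is a tile, replace it by its summands. The cost does not increase.

2. *CLEXT on row $i$ deletes $w$.* We show that no tiling uses $w$, so nothing needs changing. Suppose a tiling of $q$ does. Then $i\notin q$, since a tile containing $i$ would meet $w$. By (a), every column of $Q$ containing $i$ has a tile containing $i$, and this tile meets $w\subseteq q$. So CLEXT on row $i$ applies to $q$ in $Q$, a contradiction.

3. *MERGE joins $v$ and $w$, where $N^i\setminus N^j=\{v\}$ and $N^j\setminus N^i=\{w\}$ in $P$.* First we show that rows $i$ and $j$ are equal in $Q$. If $P'$ carries $Q$, this holds because they are equal in $P'$. If $P$ carries $Q$, then every column of $Q$ that contains $i$ but not $j$ has $v$ as a tile, so by (b) there is at most one such column. The same holds with $i$ and $j$ exchanged, and Claim 3 gives the equality.

   Consequently a tiling that uses $v$ must cover $j$. The tile covering $j$ avoids $i$, so it is $w$. Likewise a tiling that uses $w$ uses $v$. Replace the pair by the merged column wherever it occurs.

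Both conversions take two tilings that share a tile to two tilings that share a tile. Converting from the instance that carries $Q$ proves (a) for the other instance. Converting in the opposite direction proves (b) for it. ■

### 3.3 Equivalence of the two sequences

**Proof of Theorem 1** Take two exhaustive sequences starting from $P_0$, and let $Q$ and $Q'$ be the irreducible instances given by Lemma 2. It suffices to show that $Q$ and $Q'$ have the same columns with the same costs.

The instance $Q$ carries itself. Applying Lemma 4 backward from $Q$ to $P_0$, and then forward from $P_0$ to $Q'$, we find that $Q'$ carries $Q$. Symmetrically, $Q$ carries $Q'$.

Tile a column $q$ of $Q$ by columns of $Q'$, and tile each of these by columns of $Q$. The result is a tiling of $q$ in $Q$, so it is $\{q\}$. Hence the first tiling consists of a single column $q'$, equal to $q$ as a set, and $c(q)\le c(q')\le c(q)$. Thus every column of $Q$ occurs in $Q'$ with the same cost, and conversely. Neither instance has duplicate columns, so they are the same. ■

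### 3.4 Two further operations

Eso (2001) extends the theorem to two operations taken from Borndörfer (1997).

#### 3.4.1 Symmetric difference (SYMMD)

If some $N^k$ contains the symmetric difference of $N^i$ and $N^j$, delete the columns in that symmetric difference and remove row $j$.

A column in $N^i\setminus N^j$ meets every column in $N^j$, either in row $i$ or in row $k$, and the same holds with $i$ and $j$ exchanged. So SYMMD is a sequence of CLEXT steps followed by a removal, and Theorem 1 holds unchanged when SYMMD is added.

#### 3.4.2 Column singleton (COLSINGL)

If $v=\{i\}$ and $N^i\setminus\{v\}\subseteq N^j$ for some $j\ne i$, subtract $c(v)$ from the costs of the other columns in $N^i$, and remove $v$ and row $i$.

This operation changes costs, so we compare costs more loosely. To *shift* a row is to add a constant to the cost of every column containing it. Two instances are *similar* if they differ by shifts and by a permutation of the rows and columns.

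**Theorem 5** *Start from an instance without zero columns. Any two exhaustive sequences of the six operations, SYMMD and COLSINGL produce similar instances. In particular, they produce the same matrix up to a permutation of the rows and columns.*

We use the lemma of Newman (1942): *if a relation admits no infinite sequence of steps, and any two steps from the same element can be continued to a common element, then all maximal sequences from a given element end at the same element.*

**Proof of Theorem 5** It suffices to consider elementary steps and COLSINGL. These act on similarity classes. Indeed, a shift changes both sides of the inequality in SUMC equally, and it commutes with any step that keeps the shifted row. If the step removes that row, the shift either moves to an equal row or has no effect on the result.

Every step reduces the number of rows plus columns, so there is no infinite sequence. We must join the results of two steps from an instance $P$. For two elementary steps this follows from Theorem 1, which we proved for elementary steps.

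So let the first step be COLSINGL with $v,i,j$ as above. Shift row $i$ so that $c(v)=0$. The step then just erases $v$ and row $i$; call the result $P^-$. Two columns other than $v$ that meet in row $i$ also meet in row $j$, so erasing row $i$ does not change which of them meet. There are three cases for the second step.

1. *It is elementary and neither deletes, removes nor merges $v$.* It is then not a CLEXT on row $i$, since only columns in $N^i$ meet $v$, and not a MERGE using row $i$, which would merge $v$. It does not remove row $i$ either, since $v$ remains. So it also applies to $P^-$, with $v$ omitted if $v$ was a summand.

   In the other order, $v$ and row $i$ can still be erased after the second step. We use COLSINGL with row $j$, or with an equal row if $j$ was removed as a duplicate. If $j$ was removed with an isolated column, then $N^i=\{v\}$, and we remove $v$ as an isolated column. The two orders give the same instance.

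2. *It is elementary and deletes, removes or merges $v$.* It is not a SUMC, since no other column is contained in $\{i\}$. If it removes $v$ as an isolated column, it gives $P^-$. If it merges $v$, then row $i$ becomes a duplicate, and removing that row gives $P^-$.

   If it deletes $v$ by CLEXT on row $r$, then $N^r\subseteq N^i\setminus\{v\}\subseteq N^j$. In both results, delete the columns of $N^j\setminus N^r$ by CLEXT on row $r$. In the instance that still has row $i$, this row is now equal to row $r$. Removing it makes the two instances the same.

3. *It is COLSINGL with $v',i',j'$.* If $i'=i$, then $v'=v$ and the results agree. Otherwise shift row $i'$ so that $c(v')=0$ too. If $j=i'$ and $j'=i$, then exchanging $i$ with $i'$ and $v$ with $v'$ is a symmetry of $P$ that takes one result to the other.

   If $j=i'$ and $j'\ne i$, then $N^i\setminus\{v\}\subseteq N^{i'}\setminus\{v'\}\subseteq N^{j'}$, so we may replace $j$ by $j'$. The case $j'=i$, $j\neq i'$ is symmetric. We may therefore assume $j,j'\notin\{i,i'\}$. Each step then applies after the other, and both orders erase the same rows and columns.

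Newman's lemma completes the proof. ■

## 4. Conclusions

Once the rows are kept, the theorem of exhaustive reduction follows from the fact that a column step does not change whether an instance carries a given irreducible one. Condition (a) handles the two kinds of deletion, and condition (b) handles merging. Equal costs need no separate treatment, and the uniqueness of the final costs comes with that of the matrix. SYMMD is covered by the same argument, while for COLSINGL we have added a direct comparison with the other steps.
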